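# Dictionary Recovery over the Sphere with a Fixed Smooth Proxy: A Cubic Sample Threshold for Spurious Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an invertible $n\times n$ matrix $A_0$ from $Y=A_0X_0$, where $X_0$ has $p$ columns of Bernoulli–Gaussian entries with a fixed rate $\theta$. Sun, Qu and Wright minimize the sample average of a log-cosh sparsity proxy over the sphere by a trust-region method. They asked how many samples this requires, and their simulations pointed to at most $O(n^2\log n)$. We show that, for a fixed smoothing parameter and success from every initialization, the answer is $n^3$ up to a factor $\log^2 n$. When $n^2\le p\le cn^3/\log^2n$, with high probability the objective has a local minimizer that is nearly orthogonal to every target and that traps descent methods with short steps. The same holds for every fixed, even, nonquadratic $C^4$ proxy whose derivatives of orders two to four are bounded. When $p\ge Cn^3$, the log-cosh objective has no spurious minimizer.

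The cubic cost can be avoided without leaving the sphere. We give a quartic objective, not of sample-average form, that has no spurious minimizer with high probability once $p\ge Cn^2\log n$. For $\theta<1/3$ it yields exact recovery from arbitrary initializations. None of the bounds depends on the condition number of $A_0$.

## I. Introduction

Many guarantees for nonconvex estimation follow one plan. One shows that the expected objective has no spurious minimizer, draws enough samples for the empirical objective to inherit this property, and runs a method that escapes saddle points. The second step gives a sufficient sample size. It does not tell us whether the landscape is actually bad with fewer samples.

We settle this question, up to logarithms, for one of the founding examples. Let $Y=A_0X_0$, where $A_0\in\mathbb R^{n\times n}$ is invertible and $[X_0]_{ik}=\Omega_{ik}g_{ik}$, with independent $\Omega_{ik}\sim\mathrm{Ber}(\theta)$ and $g_{ik}\sim\mathcal N(0,1)$. Sun, Qu and Wright [1], [2] look for the rows of $X_0$ by solving

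$$\text{minimize}\quad f(q)=\frac1p\sum_{k=1}^p h(q^*\widehat y_k)\quad\text{subject to}\quad q\in\mathbb S^{n-1}.\tag{I.1}$$

Here $\widehat Y$ is $Y$ or a preconditioned version of it, and $h(z)=h_\mu(z)=\mu\log\cosh(z/\mu)$. They prove that a Riemannian trust-region method (TRM) succeeds from every initialization. For fixed $\theta$, their theorems take $\mu=O(n^{-5/4})$. They need about $n^{11/2}$ samples for orthogonal $A_0$, and about $n^9\operatorname{cond}(A_0)^8$ samples in general. Their simulations succeed with $\mu=10^{-2}$ and $p=5n^2\log n$. Section V of [2] asks for the true requirement of the TRM, and suggests that another proxy may save samples.

Our results, for fixed $\theta$ and fixed $h$, are as follows.

1. For $n^2\le p\le cn^3/\log^2n$, the function $f$ has a spurious minimizer with high probability (Theorem II.1). This holds for $h_\mu$ and for every other even, nonquadratic $C^4$ proxy with bounded derivatives of orders two to four.
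2. For $p\ge Cn^3$ and $h=h_\mu$, it has none with high probability (Theorem II.2).
3. A different objective on the same sphere has none with high probability for $p\ge Cn^2\log n$ (Theorem III.1).

The first statement is the main one. It concerns worst-case initialization, as does the guarantee in [2]. We do not prove that a random initialization fails.

To see where the exponent comes from, take $A_0=I$. At a vector with entries of size about $n^{-1/2}$, the expected objective has curvature of order $1/n$, while the sampling noise has curvature of order $\sqrt{n/p}$. The two balance at $p=n^3$. This comparison does not yet produce a minimizer. Minimizers of the noise may be nearly degenerate, and then even a weak signal could open a descending path to a target.

We therefore minimize $f$ over the box $\|q\|_\infty\le C\sqrt{\log n/n}$, and prove that the constraint is inactive. Suppose that one coordinate lies on the wall. Its mass can be spread over $m=O(\log n)$ coordinates in exponentially many (in $m$) nearly orthogonal ways. Below $n^3/\log^2 n$ samples, each way is statistically about as good as the original. We show that the best of them is strictly better.

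### A. Prior Arts and Connections

Spielman, Wang and Wright [3] recovered complete dictionaries with about $\sqrt n$ nonzeros per column, and [1], [2] reached linear sparsity. Later work analyzed first-order methods [4], [5] and $\ell^4$ objectives [6], [7]. These papers give sufficient sample sizes. Our Theorem II.2 uses the standard uniform-convergence approach [8], and is included to show that Theorem II.1 has the right exponent.

After preconditioning, (I.1) is the one-unit contrast of FastICA [9]. Ricci, Bardone and Goldt [10] show that FastICA needs many samples to make progress from a random start in a model with one non-Gaussian direction. That result concerns an iteration, and not the existence of local minimizers. For the Gaussian spiked tensor model, expected numbers of local optima are computed in [11], and free-energy barriers for Langevin dynamics are proved in [12]. Kac–Rice calculations for empirical risks with $p$ proportional to $n$ appear in [13]. Wang, Díaz and Jiang [14] show that nonsmooth losses can have spurious minimizers near population saddles. Our losses are smooth, the noise is not a Gaussian field, and $p$ is far larger than $n$. To our knowledge, spurious minimizers of (I.1) have not been established before in this regime.

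Our proof separates a few coordinates from the rest, as in the cavity method [15]. Its key lemma shifts a Gaussian process toward its maximizer, an idea related to anti-concentration bounds for Gaussian maxima [16].

Polynomial-time independent component analysis with nearly $n^2$ samples is known, by Auddy and Yuan [17]. So Theorem II.1 exhibits traps in a regime where the problem is tractable. Our quartic objective borrows the leading eigenmatrices of the fourth cumulant from JADE [18]; see also [19]. It resembles the subspace objective that Kileel, Klock and Pereira [20] analyze on superlevel sets. The new point in Theorem III.1 is control of the whole sphere at $O(n^2\log n)$ samples. The rounding and deflation steps are those of [2].

### B. Notations

We write $(\cdot)^*$ for the transpose and $\odot$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for linear maps. The letter $g$ denotes a standard normal variable, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Riemannian derivatives on the sphere are written $\operatorname{grad}$ and $\operatorname{Hess}$.

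The rate $\theta\in(0,1)$ and the proxy $h$ are fixed. Constants $c,C$ and implied constants may depend on them, and $n$ is always at least a sufficiently large constant. The abbreviation w.h.p. means with probability $1-O(n^{-10})$. Standard inequalities are collected in the Appendix.

## II. Locating the Threshold for Spurious Minimizers

### A. Some Basic Facts about the Data and $f$

Call $h$ *admissible* if it is even and $C^4$, is not a polynomial of degree at most two, and has bounded $h'',h''',h''''$. Every $h_\mu$ is admissible. We treat both settings of [2].

- **(O)** $A_0$ is orthogonal and $\widehat Y=Y$.
- **(C)** $A_0$ is invertible and $\widehat Y=\sqrt{p\theta}\,(YY^*)^{-1/2}Y$.

Put $X=X_0/\sqrt\theta$, with columns $x_k$, and put $\Sigma=XX^*/p$. In (O), we have $\widehat Y=\sqrt\theta\,OX$ with $O=A_0$. In (C),

$$\widehat Y=\sqrt\theta\,O\Sigma^{-1/2}X,\qquad O=(A_0\Sigma A_0^*)^{-1/2}A_0\Sigma^{1/2},$$

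and $O$ is orthogonal. Thus $A_0$ only rotates the landscape. The *targets* are the unit vectors $\pm q_\star^i$ for which $(q_\star^i)^*\widehat Y$ is a multiple of row $i$ of $X_0$. They equal $\pm Oe_i$ in (O), and are proportional to $O\Sigma^{1/2}e_i$ in (C).

We call a function on $\mathbb S^{n-1}$ *benign* about an orthonormal basis $o_1,\dots,o_n$ if, for constants $c>0$ and $0<r\le1/20$, the following hold.

- On each cap $\|q\mp o_i\|\le r$, its Hessian is at least $c$, and it has exactly one critical point.
- At every other point, its gradient has norm at least $c/n$, or its Hessian has an eigenvalue at most $-c/n$.

A benign function has exactly $2n$ local minimizers.

### B. Main Geometric Results

**Theorem II.1 (Spurious minimizers).** *Fix $\theta\in(0,1)$ and an admissible $h$. There are $c,C>0$ such that the following holds for all large $n$. Suppose*

$$p\le \frac{c\,n^3}{\log^2n},$$

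*and suppose $p\ge n\log^4n$ in setting (O), or $p\ge n^2$ in setting (C). With probability at least $1-n^{-5}$, there is an open set $\mathcal W\subset\mathbb S^{n-1}$ such that:*

1. *$\mathcal W$ contains a local minimizer of $f$;*
2. *every $q\in\mathcal W$ satisfies $\max_i|\langle q,q_\star^i\rangle|\le C\sqrt{\log n/n}$;*
3. *if $q\in\mathcal W$, and $q'\in\mathbb S^{n-1}$ satisfies $\|q'-q\|\le1/n$ and $f(q')\le f(q)$, then $q'\in\mathcal W$.*

In particular, a TRM of radius at most $1/n$ that accepts only descent steps never leaves $\mathcal W$.

**Theorem II.2 (Matching upper bound).** *Fix $\theta\in(0,1)$ and $\mu>0$, and let $h=h_\mu$. There is $C>0$ such that the following holds in both settings, for all large $n$ and all $p\ge Cn^3$. With probability at least $1-n^{-5}$, the function $f$ is benign about the columns of $O$, and its local minimizers lie within $C\sqrt{n/p}$ of the targets.*

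*Proof.* See Section V-H.

Two elementary estimates are used throughout.

**Lemma II.3.** *Let $p\ge n\log^4n$. W.h.p., uniformly over $\|q\|\le2$ and unit vectors $\delta,\delta'$, the sum over $k$ of each of*

$$(\delta^*x_k)(\delta'^*x_k),\qquad h''(q^*x_k),\qquad h'(q^*x_k)(\delta^*x_k),\qquad h''(q^*x_k)(\delta^*x_k)(\delta'^*x_k)$$

*is within $C\sqrt{np}$ of its mean. In particular, $\|\Sigma-I\|\le C\sqrt{n/p}$.*

*Proof.* See Section V-A.

**Lemma II.4.** *Let $\psi,\chi$ be continuous, with $|\psi(z)|\le K|z|$ and $|\chi|\le K$. For unit vectors $q,\delta$ and a column $x$ of $X$,*

$$\mathbb E[\psi(q^*x)\,\delta^*x]=\langle q,\delta\rangle\,\mathbb E[g\psi(g)]+O(K\|q\|_\infty^2),\qquad \mathbb E\chi(q^*x)=\mathbb E\chi(g)+O(K\|q\|_\infty^2).$$

*Proof.* See Section V-B.

### C. Proof for Orthogonal Dictionaries

We may take $O=I$. Replace $h(z)$ by a negative multiple of $h(\sqrt\theta z)$. The problem is then to *maximize*

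$$F(q)=\sum_{k=1}^ph(q^*x_k),\qquad\text{where }\ \mathbb E\,h'(g)^2=1 .$$

We will choose a small constant $\varepsilon\le1/100$ and then a large constant $C_1$. Set

$$m=\lceil C_1\log n\rceil,\qquad \tau=\sqrt{200m/n},\qquad \mathcal B=\{q\in\mathbb S^{n-1}:\|q\|_\infty\le\tau\}.$$

The constant $c$ of Theorem II.1 is chosen last, so that

$$\tau^2\le\varepsilon\sqrt{n/p}.\tag{II.1}$$

The constants in the lemmas below do not depend on $\varepsilon$ or $C_1$. Only the required size of $n$ does.

**Proposition II.5 (A barrier on the wall of the box).** *Let $\Gamma=\sqrt{p/n}\,\log n$. With probability $1-O(n^{-9})$,*

$$\max_{q\in\mathcal B,\ \|q\|_\infty=\tau}F(q)\ \le\ \max_{q\in\mathcal B}F(q)-\Gamma .$$

To prove this, we separate the first $m$ coordinates. Write $x_k=(\xi_k,\bar x_k)$ with $\xi_k\in\mathbb R^m$, and let $\bar X$ have columns $\bar x_k$. For $y\in\mathbb R^m$ and a unit vector $u\in\mathbb R^{n-m}$, put

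$$q(y,u)=\big(\tau y,\ \sqrt{1-\tau^2\|y\|^2}\;u\big),\qquad z_k=u^*\bar x_k ,$$

and define

$$\mathcal E(u)=\frac{F(q(0,u))}{\tau\sqrt p},\qquad \mathcal R(u)=\frac{\tau}{2\sqrt p}\sum_k\big[h''(z_k)-z_kh'(z_k)\big],$$

$$\mathcal G(u)=\frac1{\sqrt p}\sum_kh'(z_k)\,\xi_k,\qquad \mathcal Q(u)=\frac\tau{2\sqrt p}\sum_kh''(z_k)(\xi_k\xi_k^*-I).$$

The functions $\mathcal E$ and $\mathcal R$ depend on the data only through $\bar X$.

**Lemma II.6 (Expansion).** *W.h.p., for all $\|y\|\le4$ and all unit $u$ with $\|u\|_\infty\le2\tau$, we have $|\mathcal R(u)|\le C_R\sqrt m$ for a constant $C_R$, and*

$$\frac{F(q(y,u))}{\tau\sqrt p}=\mathcal E(u)+\langle y,\mathcal G(u)\rangle+\|y\|^2\mathcal R(u)+y^*\mathcal Q(u)y+O(1+\varepsilon\sqrt m).$$

*Proof.* See Section V-C.

The preference of the expected objective for sparse $y$ first appears at fourth order. Condition (II.1) places it in the error term.

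The configurations that we must exclude form the set

$$\mathcal K=\{(s,u):\ s_1=1,\ \|s-e_1\|\le1/10,\ \|u\|=1,\ q(s,u)\in\mathcal B\}.$$

They satisfy $\|u\|_\infty\le2\tau$. Fix a deterministic $n^{-10}$-net $\mathcal I\subset\mathcal K$ with $\log|\mathcal I|\le Cn\log n$, and put

$$\ell(s,u)=\mathcal E(u)+\|s\|^2\mathcal R(u).$$

Next we build competitors. Two independent uniform vectors in $\{\pm m^{-1/2}\}^m$ have absolute inner product above $1/10$ with probability at most $2e^{-m/200}$. By a union bound, there are $N=\lceil e^{m/500}\rceil$ orthogonal matrices $U_1,\dots,U_N$ such that

$$U_ie_1\in\{\pm m^{-1/2}\}^m,\qquad|\langle U_ie_1,U_je_1\rangle|\le1/10\quad(i\ne j).\tag{II.2}$$

For $(s,u)\in\mathcal K$ and $1\le a\le3$, we have $\|aU_is\|_\infty\le3(m^{-1/2}+1/10)\le1$. Replacing $s$ by $aU_is$ does not increase the last $n-m$ coordinates of $q(s,u)$ in absolute value. Hence

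$$q(aU_is,u)\in\mathcal B.\tag{II.3}$$

We compare $\mathcal G$ with a rotation-invariant Gaussian field. For the finitely many $u$ occurring in $\mathcal I$, choose vectors $\phi(u)\in\mathbb R^d$ with

$$\langle\phi(u),\phi(u')\rangle=\mathbb E\big[h'(u^*\bar x)h'(u'^*\bar x)\big].$$

**Lemma II.7 (Geometry of the field).** *Let $u,u'$ be unit vectors with entries at most $2\tau$ in absolute value. For $\alpha,\alpha'\in\mathbb R$, put $D=\alpha h'(u^*\bar x)-\alpha'h'(u'^*\bar x)$. Then*

$$\|D\|_{L^2}\ge c\|\alpha u-\alpha'u'\|,\qquad\|D\|_{\psi_2}\le C\|\alpha u-\alpha'u'\|.$$

*Moreover, $\|h'(u^*\bar x)\|_{L^2}=1+O(\tau)$.*

*Proof.* See Section V-D.

Let $G$ be an independent $m\times d$ standard Gaussian matrix. With $\bar X$ held fixed, define

$$\Psi(a)=\mathbb E_G\max_{(s,u)\in\mathcal I}\big[\ell(s,u)+a\langle s,G\phi(u)\rangle\big],$$

$$\overline\Psi(a)=\mathbb E_G\max_{i\le N}\max_{(s,u)\in\mathcal I}\big[\ell(s,u)+a\langle U_is,G\phi(u)\rangle\big].$$

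Both functions are even and convex, so they are nondecreasing for $a\ge0$. Rotation invariance of $G$ and Jensen's inequality give $\overline\Psi\ge\Psi\ge\max_{\mathcal I}\ell$.

**Lemma II.8 (Comparison).** *For each deterministic $a\in[0,4]$, w.h.p.,*

$$\max_{\mathcal I}\big[\ell+a\langle s,\mathcal G(u)\rangle\big]\le\Psi((1+\varepsilon)a)+C\sqrt{\log n},$$

$$\max_i\max_{\mathcal I}\big[\ell+a\langle U_is,\mathcal G(u)\rangle\big]\ge\overline\Psi((1-\varepsilon)a)-C\sqrt{\log n}.$$

*Proof.* See Section V-E.

A uniform bound on $\mathcal Q$ would be of order $\sqrt m$, which is too large. However, $\mathcal Q$ can be large only at configurations that are far from optimal.

**Lemma II.9 (The quadratic fluctuation).** *W.h.p., for all $(s,u)\in\mathcal I$,*

$$\|\mathcal Q(u)\|\le n^{-1/4}\big(\Psi(1)+2-\ell(s,u)\big).$$

*Proof.* See Section V-F.

The last lemma supplies the strict gain. Its offsets are arbitrary, so we need no information about the maximizers of $\mathcal E$ or about their Hessians.

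**Lemma II.10 (Spreading).** *Consider finitely many triples $(\ell_\iota,s_\iota,\phi_\iota)\in\mathbb R\times\mathbb R^m\times\mathbb R^d$ with $\|s_\iota-e_1\|\le1/10$ and $0.9\le\|\phi_\iota\|\le1.1$. With $U_i$ as in (II.2), put*

$$V_i(G)=\max_\iota\big[\ell_\iota+\langle U_is_\iota,G\phi_\iota\rangle\big].$$

*For every $L\ge1$ there is $\gamma=\gamma(L)\in(0,1)$ such that, for all $m$ above an absolute constant,*

$$\mathbb EV_1(2G)-\mathbb EV_1(G)\le L\sqrt m\quad\Longrightarrow\quad\mathbb E\max_iV_i(G)\ge\mathbb EV_1(G)+\gamma\sqrt m .$$

*Proof.* See Section V-G.

**Proof of Proposition II.5.** Put $L=10C_R+1$, $\gamma=\gamma(L)$, $b=1+2\varepsilon$ and $\eta=11n^{-1/4}$. Write $\mathcal F=F/(\tau\sqrt p)$. Let $\mathrm{Err}=C(\sqrt{\log n}+\varepsilon\sqrt m)$, where $C$ may grow from line to line.

Let $(s,u)\in\mathcal I$, $1\le a\le3$ and $U\in\{I,U_1,\dots,U_N\}$. Then $\|aUs\|^2\le11$ and $(a^2-1)\|s\|^2\le5(a-1)$. Lemmas II.6 and II.9 give, w.h.p.,

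$$\Big|\mathcal F(q(aUs,u))-\ell-a\langle Us,\mathcal G(u)\rangle\Big|\le5(a-1)C_R\sqrt m+\eta(\Psi(1)-\ell)+\mathrm{Err}.\tag{II.4}$$

*The value on $\mathcal K$.* Take $a=1$ and $U=I$ in (II.4). This gives

$$\mathcal F(q(s,u))\le(1-\eta)\Big[\ell+\frac{\langle s,\mathcal G(u)\rangle}{1-\eta}\Big]+\eta\Psi(1)+\mathrm{Err}.$$

Apply Lemma II.8, and use $(1+\varepsilon)/(1-\eta)\le b$. Since $\|\nabla F\|\le C\|X\|^2\le Cp$ on the unit ball, passing from $\mathcal I$ to $\mathcal K$ costs $o(1)$. Hence, w.h.p.,

$$\max_{(s,u)\in\mathcal K}\mathcal F(q(s,u))\le\Psi(b)+\mathrm{Err}.\tag{II.5}$$

*The value of the competitors.* Let $a'\in\{b,2b\}$ and $a=ba'\le3$. By (II.4),

$$\mathcal F(q(aU_is,u))\ge(1+\eta)\Big[\ell+\frac{a\langle U_is,\mathcal G(u)\rangle}{1+\eta}\Big]-\eta\Psi(1)-5(a-1)C_R\sqrt m-\mathrm{Err}.$$

We have $(1-\varepsilon)a/(1+\eta)\ge a'$ and $\overline\Psi(a')\ge\Psi(1)$. So (II.3) and Lemma II.8 give, w.h.p. for both values of $a'$,

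$$\max_{\mathcal B}\mathcal F\ge\overline\Psi(a')-5(ba'-1)C_R\sqrt m-\mathrm{Err}.\tag{II.6}$$

There are two cases.

- If $\Psi(2b)-\Psi(b)>L\sqrt m$, use $a'=2b$. The right side of (II.6) is at least $\Psi(b)+\sqrt m-\mathrm{Err}$.
- Otherwise, apply Lemma II.10 to the vectors $b\phi(u)$, whose norms lie in $[0.9,1.1]$ by Lemma II.7. It gives $\overline\Psi(b)\ge\Psi(b)+\gamma\sqrt m$. With $a'=b$, the right side of (II.6) is at least $\Psi(b)+(\gamma-25C_R\varepsilon)\sqrt m-\mathrm{Err}$.

Choose $\varepsilon$ small and then $C_1$ large, so that $25C_R\varepsilon\le\gamma/2$, $\mathrm{Err}\le\gamma\sqrt m/8$ and $C_1\ge1/\gamma$. Comparing with (II.5), we obtain w.h.p.

$$\max_{\mathcal B}F-\max_{(s,u)\in\mathcal K}F(q(s,u))\ge\tfrac14\gamma\sqrt m\,\tau\sqrt p\ge\Gamma.\tag{II.7}$$

*From $\mathcal K$ to the whole wall.* Suppose that the conclusion of the proposition fails at a point $q$. Permute the rows of $X$, and the coordinates of $q$, by an independent uniform permutation. With probability at least $1/n$, a specified coordinate of magnitude $\tau$ moves to position one. Given this, the expected squared mass in positions $2,\dots,m$ is at most $m/n$. With probability at least $1/2$, that mass is therefore at most $2m/n=\tau^2/100$.

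In that case the permuted vector, or its negative, equals $q(s,u)$ for some $(s,u)\in\mathcal K$. Since $F$ is even, (II.7) fails for the permuted data. The permutation preserves the law of $X$. So the failure probability is at most $2n\cdot O(n^{-10})$. ∎

**Proof of Theorem II.1 in setting (O).** Let

$$\mathcal W=\{q\in\mathbb S^{n-1}:\ \|q\|_\infty<\tau,\ F(q)>\max_{\mathcal B}F-\Gamma/2\}.$$

By Proposition II.5, a maximizer of $F$ on $\mathcal B$ lies in this open set. It is a local minimizer of $f$. The second claim is immediate.

Lemmas II.3 and II.4, together with (II.1), give

$$\|\operatorname{grad}F\|\le C\sqrt{np}+Cp\tau^2\le C\sqrt{np}\quad\text{on }\mathcal B .$$

Along an arc of length $O(1/n)$ in $\mathcal B$, the function $F$ thus changes by $O(\sqrt{p/n})$, which is less than $\Gamma/2$. Such an arc cannot lead from $\mathcal W$ to the wall. This proves the third claim. ∎

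### D. Extending to Complete Dictionaries

In setting (C), put $\sigma(q)=\|\Sigma^{1/2}q\|$, and parametrize the sphere by $q\mapsto O\Sigma^{1/2}q/\sigma(q)$. By Lemma II.3, this map and its inverse are $2$-Lipschitz, and the map is within $C\sqrt{n/p}\le Cn^{-1/2}$ of $q\mapsto Oq$. The targets are equally close to $\pm Oe_i$. So it suffices to prove the theorem in the variable $q$, for steps of length $2/n$.

After the same rescaling of $h$, the function to maximize is

$$F_{\mathrm c}(q)=\sum_kh\big(q^*x_k/\sigma(q)\big).$$

Let $\beta=\mathbb E[gh'(g)]$ and $\tilde h(z)=h(z)-\beta z^2/2$. The function $\tilde h$ is admissible. We now choose the normalizing multiple so that $\mathbb E\tilde h'(g)^2=1$. Write $\tilde F(q)=\sum_k\tilde h(q^*x_k)$. We claim that, w.h.p.,

$$\|\operatorname{grad}(F_{\mathrm c}-\tilde F)(q)\|\le Cn\qquad\text{whenever }\|q\|_\infty\le2\tau.\tag{II.8}$$

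To see this, take a unit $\delta\perp q$. Put $z_k=q^*x_k$, $w_k=\delta^*x_k$ and $J(t)=t^{-1}\sum_kh'(z_k/t)w_k$. The derivative of $F_{\mathrm c}-\tilde F$ along $\delta$ is

$$J(\sigma)-J(1)-\Big[\frac1{p\sigma^3}\sum_kh'(z_k/\sigma)z_k-\beta\Big]\sum_kz_kw_k .$$

For $t\in[1/2,2]$, we have $J'(t)=-\sum_k[t^{-2}h'(z_k/t)+t^{-3}z_kh''(z_k/t)]w_k$. Lemmas II.3 and II.4 and (II.1) show that $J'(t)$ and $\sum_kz_kw_k$ are $O(\sqrt{np})$. They also show that $\sigma-1$ and the bracket are $O(\sqrt{n/p})$. This proves (II.8).

Each point $q(y,u)$ used in the proof of Proposition II.5 has $\|y\|_\infty\le1$. It is joined to $q(0,u)$ by an arc of length $O(\tau)$ on which $\|q\|_\infty\le2\tau$. By (II.8), the expansion of Lemma II.6 for $\tilde h$ therefore holds for $F_{\mathrm c}$ at these points, with two changes:

- $\mathcal E(u)$ becomes $F_{\mathrm c}(q(0,u))/(\tau\sqrt p)$, which still depends only on $\bar X$.
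- The error grows by $O(n/\sqrt p)$, which is $O(1)$ because $p\ge n^2$.

Lemmas II.7–II.10 use no other property of $\mathcal E$. Also, $F_{\mathrm c}$ is even, is equivariant under row permutations, and is w.h.p. $Cp$-Lipschitz. By (II.8), its gradient on $\mathcal B$ is $O(\sqrt{np})$. The two proofs above now apply to $F_{\mathrm c}$, which completes the proof of Theorem II.1. ∎

## III. An Algorithm Pipeline with $O(n^2\log n)$ Samples

Theorem II.1 leaves room for objectives that couple different samples. We construct one by following the usual preconditioning with a projection in the space of symmetric matrices.

Split the columns of $Y$ into three groups, numbered $0,1,2$, of size $p'=\lfloor p/3\rfloor$. Put $\kappa=3/\theta-3$.

1. **Preconditioning.** Set $\widehat Y=(Y_{(0)}Y_{(0)}^*/p')^{-1/2}Y$, where $Y_{(0)}$ is group $0$. Put $Z_k=\widehat y_k\widehat y_k^*-I$.
2. **Forming the objective.** For $j=1,2$, define a self-adjoint operator on symmetric matrices by
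$$\mathcal C_j(M)=\frac1{p'}\sum_{k\in\text{group }j}\langle Z_k,M\rangle Z_k-2M .$$
Let $\mathcal P$ project onto the eigenvectors of $\mathcal C_1$ with the $n$ largest eigenvalues. Set
$$f_4(q)=-\kappa^{-2}\,\|\mathcal P\,\mathcal C_2(qq^*)\|_F^2 .$$
3. **Finding one row.** Run the TRM of Lemma III.4 on $f_4$ from any point, and call its output $\widehat q$. Minimize $\|q^*\widehat Y\|_1$ subject to $\langle\widehat q,q\rangle=1$. Record the solution $q$ and the row $q^*\widehat Y$.
4. **Deflation.** Repeat Step 3 with $f_4$ restricted to unit vectors orthogonal to the recorded solutions. After $n$ rows have been found, solve a linear system for the dictionary.

As in Section II-A, we have $\widehat Y=OBX$. Here $O$ is orthogonal and $B=\Sigma_{(0)}^{-1/2}$, where $\Sigma_{(0)}$ is the sample second-moment matrix of group $0$ of $X$. Targets now refer to this $\widehat Y$.

**Theorem III.1 (Recovering complete dictionaries).** *Fix $\theta\in(0,1)$. There is $C>0$ such that the following holds with probability at least $1-n^{-5}$, for all large $n$, every invertible $A_0$, and every $p\ge Cn^2\log n$.*

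1. *The function $f_4$ is benign about the columns of $O$. Its local minimizers lie within $Cn^{-1/2}$ of the targets.*
2. *If $\theta<1/3$, the pipeline recovers $A_0$ and $X_0$ exactly, up to scaling and permutation. It uses $O(n^3)$ trust-region steps and one linear program per row, whatever the initializations.*

The geometric part is deterministic. It tolerates errors of order $n^{-1/2}$ in a bilinear map, whereas the proof of Theorem II.2 needs errors of order $n^{-1}$ in the Hessian.

**Lemma III.2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\mathcal A$ be a symmetric bilinear map from $\mathbb R^d\times\mathbb R^d$ to a Euclidean space, with $d\ge2$. Suppose that, for a linear map $H$ and all unit $q,q'$,*

$$\|H^*H-I\|\le\varepsilon_0,\qquad\|\mathcal A(q,q')-H(q\odot q')\|\le\varepsilon_0d^{-1/2}.$$

*Then $-\|\mathcal A(q,q)\|^2$ is benign about the standard basis, and its local minimizers lie within $Cd^{-1/2}$ of the vectors $\pm e_i$.*

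*Proof.* See Section VI-A.

**Lemma III.3.** *Rotate so that $O=I$, and set*

$$\mathcal A(q,q')=\kappa^{-1}\mathcal P\,\mathcal C_2\big(\tfrac12(qq'^*+q'q^*)\big),\qquad Hv=\mathcal P\operatorname{diag}(v).$$

*If $p\ge Cn^2\log n$, then w.h.p. $\|B-I\|\le C'\sqrt{n/p}$, and the hypotheses of Lemma III.2 hold with $d=n$ and with $\varepsilon_0/2$ in place of $\varepsilon_0$.*

*Proof.* See Section VI-B.

We use the fixed-radius TRM of [2]. It minimizes the second-order model exactly over tangent vectors of norm at most $\Delta$, and then applies the exponential map. We add a stopping rule.

**Lemma III.4.** *Let a function be benign with constant $c\le1$. Suppose that it, and its second and third derivatives along unit-speed geodesics, are bounded by $K\ge1$. Put $\beta=c/n$ and $\Delta=\beta/(2K)$. Stop the TRM when the predicted decrease is below $\beta\Delta^2/4$. From any initialization, it stops within $48K^3/\beta^3$ steps, at a point in one of the caps.*

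*Proof.* The model error is at most $K\Delta^3/6=\beta\Delta^2/12$. Each executed step therefore decreases the function by at least $\beta\Delta^2/6$, which gives the count. Outside the caps, a large gradient predicts a decrease of at least $\beta\Delta-K\Delta^2/2\ge\beta\Delta^2/4$. Negative curvature predicts at least $\beta\Delta^2/2$. So the method cannot stop there. ∎

**Proof of Theorem III.1.** The construction is equivariant under rotations, so take $O=I$. The first claim follows from Lemmas III.2 and III.3.

For the second claim, we use [2, Lemma III.2] with a union bound over $i$. It states that if $\theta<1/3$ and $p\ge Cn^2\log(n/\theta)/\theta$, then with probability $1-O(np^{-6})$ the following holds. For every unit $r$ with $|r_i|\ge249/250$, the minimizer of $\|v^*X_0\|_1$ subject to $\langle r,v\rangle=1$ is a multiple of $e_i$.

Since $\mathcal A$ has bounded norm, Lemma III.4 applies with $K=O(1)$. It gives $\|\widehat q\mp e_i\|\le1/20$ for some $i$. The substitution $v=Bq$ turns our linear program into the one above, with $r$ proportional to $B^{-1}\widehat q$. As $\|B-I\|=o(1)$, we have $|r_i|\ge249/250$. So the solution is a multiple of $B^{-1}e_i$, and row $i$ is recovered.

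At a later stage, let $E$ have as columns the $d$ standard basis vectors whose rows have not been found. The search space is the range of $BE$. The polar factor $V$ of $BE$ is an orthonormal basis of this space, and $\|V-E\|\le C\sqrt{n/p}$. For unit $z,z'$ it follows that

$$\|\mathcal A(Vz,Vz')-HE(z\odot z')\|\le\tfrac12\varepsilon_0n^{-1/2}+C\sqrt{n/p}\le\varepsilon_0d^{-1/2}.$$

Lemma III.2 applies with $HE$ in place of $H$. The TRM therefore returns a point within $1/20+o(1)$ of a new vector $\pm e_i$, and rounding recovers a new row. When $d=1$, no optimization is needed. No further random event is used. ∎

## IV. Discussion

For a fixed admissible proxy, a global landscape guarantee for (I.1) costs almost a factor $n$ more samples than efficient recovery does. Neither preconditioning nor a change of proxy within this class removes the loss. The objective of Section III does remove it.

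There is no conflict with the simulations in [2], which do not search for the worst initialization. In addition, $5n^2\log n$ exceeds $n^3/\log^2n$ throughout $3\le n\le2000$. The two growth rates are therefore hard to tell apart in experiments of moderate size.

Several questions remain. We have not determined whether a random initialization is trapped, and we have not closed the factor $\log^2n$. Our constants depend on $\theta$ and $h$, so the results do not cover rates $\theta$ or smoothing parameters $\mu$ that tend to zero with $n$. The proxies $|z|$ and $-z^4$ are not admissible. Finally, Lemma II.8 uses that the coefficients are Gaussian given their support. Other source distributions would need a different comparison argument.

## V. Proofs of Technical Results for Section II

### A. Proof of Lemma II.3

We check the hypotheses of Lemma A.1, with parameter $(q,\delta,\delta')$. A linear form $v^*x$ has sub-Gaussian norm at most $C\|v\|$, and $|h'(z)|\le C|z|$. So each summand has $r$th moment at most $r!\,C^r$.

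Change one of the three parameters by $v$. The increment is bounded either by $C|v^*x|$ times the absolute value of one linear form, or by $C\min(1,|v^*x|)$ times the absolute values of at most two linear forms. In both cases, Cauchy–Schwarz bounds its $r$th moment by $r!\,C^r\|v\|^2$. The increment is also at most $C(1+\|x\|)^3\|v\|$. ∎

### B. Proof of Lemma II.4

Put $T=\theta^{-1}\sum_i\Omega_iq_i^2$ and $S=\theta^{-1}\sum_i\Omega_iq_i\delta_i$. These variables are bounded by $1/\theta$. Their means are $1$ and $\langle q,\delta\rangle$, and their variances are at most $\|q\|_\infty^2/\theta$.

Given the support, the pair $(q^*x,\delta^*x)$ is Gaussian. So the first expectation equals $\mathbb E[S\,b(T)]$, where $b(t)=t^{-1/2}\mathbb E[g\psi(\sqrt tg)]$ and $b(0)=0$. We have $|b|\le K$. Differentiating the Gaussian density shows that $|b'|,|b''|\le CK$ on $[1/2,2]$. Hence

$$b(T)=b(1)+b'(1)(T-1)+O(K(T-1)^2)$$

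for all values of $T$. Multiply by $S$ and take expectations. The second formula follows in the same way from $b(t)=\mathbb E\chi(\sqrt tg)$. ∎

### C. Proof of Lemma II.6

Since $\mathbb Eh''(g)=\mathbb E[gh'(g)]$, Lemmas II.3 and II.4 bound the sum defining $\mathcal R$ by $C\sqrt{np}+Cp\tau^2$. By (II.1) this is at most $C\sqrt{np}$. So $|\mathcal R|\le C\tau\sqrt n\le C_R\sqrt m$.

For a unit $\omega\in\mathbb R^m$, put $\zeta_k=\omega^*\xi_k$ and

$$\Theta(t)=\sum_kh\big(t\zeta_k+\sqrt{1-t^2}\,z_k\big),\qquad0\le t\le4\tau .$$

Take $t\omega=\tau y$. The Taylor terms of $\Theta$ of orders zero to two, divided by $\tau\sqrt p$, are exactly the four terms in the lemma. It remains to bound the third and fourth derivatives.

W.h.p., $\|\xi_k\|\le\log n$ and $\|x_k\|\le C\sqrt n$ for all $k$, and $\sum_kz_k^2\le Cp$ for all $u$. Also $\sup_\omega\sum_k\zeta_k^4\le Cp$ w.h.p. For this, apply Hoeffding's inequality to the $m^4$ entries of $\xi_k^{\otimes4}1_{\|\xi_k\|\le\log n}$, and use $\mathbb E\zeta_k^4\le3/\theta$ and $p\ge n$.

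The third derivative at zero is

$$\Theta'''(0)=\sum_k\big[h'''(z_k)\zeta_k^3-3h''(z_k)z_k\zeta_k\big].$$

Both terms have mean zero, also after truncation at $\|\xi_k\|\le\log n$. Apply Lemma A.1 to the truncated first term divided by $\log^3n$, and apply Lemma II.3 to the second. This gives $|\Theta'''(0)|\le C\sqrt{np}\log^3n$, uniformly in $u$ and $\omega$.

The argument of $h$ in $\Theta$ has first derivative at most $|\zeta_k|+2t|z_k|$ in absolute value. Its derivatives of orders two to four are $O(|z_k|)$. Moreover $t^4z_k^2\le C\tau^4n\le1$. The chain rule therefore gives

$$|\Theta''''(t)|\le C\sum_k(1+\zeta_k^4+z_k^2)\le Cp .$$

After division by $\tau\sqrt p$, the Taylor remainder is at most $C\tau^2\sqrt n\log^3n+C\tau^3\sqrt p$. The first term is $o(1)$. By (II.1), the second is at most $C\varepsilon\tau\sqrt n=O(\varepsilon\sqrt m)$. ∎

### D. Proof of Lemma II.7

Since $h'$ is odd, we may change signs and assume $\alpha\ge\alpha'\ge0$. With $\varrho=\|u-u'\|$,

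$$\|\alpha u-\alpha'u'\|^2=(\alpha-\alpha')^2+\alpha\alpha'\varrho^2 .$$

The upper bound follows from $|D|\le C(\alpha-\alpha')|u^*\bar x|+C\alpha'|(u-u')^*\bar x|$.

For the lower bound, let $\Omega$ be the support vector of $\bar x$. Put $v=\theta^{-1/2}\Omega\odot u$ and $\sigma=\|v\|$, and define $v',\sigma'$ likewise. Then

$$\mathbb E(\sigma^2-1)^2\le C\tau^2,\qquad\mathbb E(\sigma^2-\sigma'^2)^2\le\theta^{-1}\sum_j(u_j^2-u_j'^2)^2\le C\tau^2\varrho^2 .$$

The variable $u^*\bar x$ has the law of $\sigma g$. So the first bound, and the Lipschitz property of $h'$, prove the last assertion of the lemma.

The variable $\|v-v'\|^2$ has mean $\varrho^2$ and is at most $\varrho^2/\theta$. It is therefore at least $\varrho^2/2$ with probability at least $\theta/2$. By Chebyshev's inequality, with probability at least $\theta/4$ we have simultaneously

$$\|v-v'\|^2\ge\varrho^2/2,\qquad|\sigma-1|\le\sqrt\tau,\qquad|\sigma-\sigma'|\le\sqrt\tau\,\varrho .$$

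Condition on such a support. Write $u^*\bar x=\sigma Z$ and $u'^*\bar x=\sigma'Z'$, where $Z,Z'$ are standard normal with correlation $\rho$. Then

$$2(1-\rho)=\|v/\sigma-v'/\sigma'\|^2\ge\varrho^2/4 .$$

The function $\psi(z)=h'(\sigma z)$ is odd, and $\mathbb E\psi(Z)^2\ge1/4$. Its Hermite expansion gives $\mathbb E[\psi(Z)\psi(Z')]\le\max(\rho,0)\,\mathbb E\psi(Z)^2$. Hence

$$\mathbb E\big(\alpha\psi(Z)-\alpha'\psi(Z')\big)^2\ge\tfrac14\big[(\alpha-\alpha')^2+\alpha\alpha'\varrho^2/8\big].$$

Replacing $\psi(Z')$ by $h'(\sigma'Z')$ changes the $L^2$ norm by at most $C\alpha'\sqrt\tau\,\varrho$. This is negligible because $\alpha'\le\sqrt{\alpha\alpha'}$. Averaging over the supports proves the lower bound. ∎

### E. Proof of Lemma II.8

Condition on $\bar X$ and on the supports of the first $m$ rows. Then $\ell$ is fixed, and $(y,u)\mapsto\langle y,\mathcal G(u)\rangle$ is a centered Gaussian process. Its increment between $(y,u)$ and $(y',u')$ has variance

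$$\sum_{j=1}^m\ \frac1p\sum_{k=1}^p\frac{\Omega_{jk}}\theta\big(y_jh'(u^*\bar x_k)-y_j'h'(u'^*\bar x_k)\big)^2 .$$

Before conditioning, the $j$th inner average has i.i.d. terms with mean $\|y_j\phi(u)-y_j'\phi(u')\|^2$. By Lemma II.7, their sub-exponential norm is at most a constant times this mean. Bernstein's inequality gives relative error at most $\varepsilon$, except with probability $2e^{-c\varepsilon^2p}$.

Take a union bound over $j$ and over all pairs of indices of the form $(s,u)$, $(U_is,u)$ or $(0,u)$, with $(s,u)\in\mathcal I$. There are at most $e^{Cn\log n}$ cases, and $p\ge n\log^4n$. So w.h.p. the standard deviation of every increment is between $1-\varepsilon$ and $1+\varepsilon$ times that of the process $\langle y,G\phi(u)\rangle$. In particular, all variances are $O(1)$.

The Sudakov–Fernique inequality now compares the conditional means of the maxima with $\Psi$ and $\overline\Psi$. Gaussian concentration bounds the deviations from these means by $C\sqrt{\log n}$ w.h.p. ∎

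### F. Proof of Lemma II.9

Condition on an $\bar X$ with $\|\bar X\|^2\le Cp$. Fix an entry $(i,j)$ and a sign. Let $w_k$ be that entry of $\pm(\xi_k\xi_k^*-I)$. The $w_k$ are independent, centered and sub-exponential. Put $\lambda=m\tau n^{1/4}/(2\sqrt p)$, and consider the convex function

$$\Lambda(w)=\Big(\max_{(s,u)\in\mathcal I}\Big[\ell(s,u)+\lambda\sum_kh''(u^*\bar x_k)w_k\Big]-\Psi(1)-1\Big)_+ .$$

Let $w'$ be an independent copy of $w$, and let $\mathbf g$ be an independent standard Gaussian vector. Jensen's inequality, applied first to $w'$ and then to the magnitudes of the entries of $\mathbf g$, gives

$$\mathbb E\Lambda(w)\le\mathbb E\Lambda(w-w')\le\mathbb E\Lambda\big(\sqrt{\pi/2}\;\mathbf g\odot(w-w')\big).$$

Suppose first that $\|w-w'\|_\infty\le\log^2n$. Given $w$ and $w'$, the Gaussian process in the last expression has standard deviations at most $Cm\tau n^{1/4}\log^2n\le n^{-1/5}$. Since $h''$ is Lipschitz and $\|\bar X\|^2\le Cp$, its increments have standard deviation at most $n^{-1/5}\|u-u'\|$.

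Since $s_1=s_1'=1$, the increments of the process defining $\Psi(1)$ have standard deviation at least $\|\phi(u)-\phi(u')\|$. By Lemma II.7, this is at least $c\|u-u'\|$. The Sudakov–Fernique inequality shows that the conditional mean of the maximum is at most $\Psi(1)$. By Gaussian concentration, the conditional mean of $\Lambda$ is at most $\exp(-n^{2/5}/2)$.

The event $\|w-w'\|_\infty>\log^2n$ has probability at most $2pe^{-c\log^2n}$. Since $\Psi(1)\ge\max\ell$, we always have $\Lambda(v)\le C\sqrt p\,\|v\|_\infty$. By Cauchy–Schwarz, this event contributes less than any fixed power of $1/n$.

Thus $\mathbb E\Lambda(w)\le n^{-20}$. By Markov's inequality, w.h.p. $\Lambda(w)\le1$ for all $2m^2$ choices of entry and sign. This says that

$$\ell(s,u)+mn^{1/4}|\mathcal Q_{ij}(u)|\le\Psi(1)+2$$

for all $i,j$ and all $(s,u)\in\mathcal I$. Finally, $\|\mathcal Q\|\le m\max_{ij}|\mathcal Q_{ij}|$. ∎

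### G. Proof of Lemma II.10

Each $V_i$ is a maximum of affine functions of $G$, with slopes $S=U_is_\iota\phi_\iota^*$. Every slope satisfies $0.65\le\|S\|_F^2\le1.5$. If $S$ is a slope of $V_i$ and $S'$ is a slope of $V_j$ with $j\ne i$, then (II.2) gives

$$|\langle S,S'\rangle|\le(0.1+0.2+0.01)\cdot1.21\le0.38 .$$

Let $S_i(G)$ be the slope that attains $V_i(G)$, with ties broken by a fixed order. Put $t=\sqrt m/(3000L)$, and define

$$T_i(G)=G+tS_i(G),$$

$$A_i=\Big\{G:\ V_i(G)\ge\max_jV_j(G)-t/4,\ \ \langle G,S_i(G)\rangle\le2L\sqrt m\Big\}.$$

*The sets $T_i(A_i)$ are disjoint.* For $G\in A_i$ and $j\ne i$,

$$V_i(T_iG)\ge V_i(G)+0.65t,\qquad V_j(T_iG)\le V_j(G)+0.38t\le V_i(G)+0.63t .$$

So on $T_i(A_i)$, the function $V_i$ is strictly larger than all the others.

*The map $T_i$ loses little probability.* By convexity, $\langle S_i(G)-S_i(G'),G-G'\rangle\ge0$, so $T_i$ is injective. It is a translation on each of finitely many measurable pieces, so it preserves Lebesgue measure. On $A_i$, it multiplies the Gaussian density by

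$$\exp\big(-t\langle G,S_i\rangle-\tfrac12t^2\|S_i\|_F^2\big)\ge\exp(-2Lt\sqrt m-t^2)\ge e^{-m/1000}.$$

The two facts give $\sum_i\mathbb P(A_i)\le e^{m/1000}$. Since $N\ge e^{m/500}$, some $i$ has $\mathbb P(A_i)\le e^{-m/1000}$.

For this $i$, convexity gives $\langle G,S_i(G)\rangle\le V_i(2G)-V_i(G)$. The right side is $4$-Lipschitz. Its mean is at most $L\sqrt m$, by the hypothesis and rotation invariance. So the second condition defining $A_i$ fails with probability at most $e^{-m/32}$.

For large $m$, the first condition must then fail with probability at least $1/2$. Since $\max_jV_j\ge V_i$ always, we obtain $\mathbb E\max_jV_j\ge\mathbb EV_i+t/8=\mathbb EV_1+t/8$. Take $\gamma=1/(24000L)$. ∎

### H. Proof of Theorem II.2

Let $h(z)=h_\mu(\sqrt\theta z)$ and $\bar f(q)=\mathbb Eh(q^*x)$. With $v=q\odot q$,

$$\bar f(q)=\Phi(v),\qquad\Phi(v)=\mathbb E\,\varphi\Big(\theta^{-1}\sum_i\Omega_iv_i\Big),\qquad\varphi(t)=\mathbb Eh(\sqrt tg).$$

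We have $\varphi''(0)=h''''(0)/4<0$. For $t>0$, we have $\varphi''(t)=\mathbb E[gh'''(\sqrt tg)]/(4\sqrt t)<0$. By continuity, $\varphi''\le-c$ on $[0,1/\theta]$.

Write $\Phi_i$ for the partial derivatives of $\Phi$. With $T=\theta^{-1}\sum_{l\ne i,j}\Omega_lv_l$,

$$\Phi_j-\Phi_i=(1-\theta)\,\mathbb E\big[\varphi'(T+v_j/\theta)-\varphi'(T+v_i/\theta)\big].$$

The second derivative of $\Phi$ along $e_i-e_j$ is at most $-c\,\theta^{-2}\mathbb E(\Omega_i-\Omega_j)^2$. So for a constant $c_1>0$ and all $i\ne j$,

$$\Phi_j-\Phi_i\ge c_1(v_i-v_j)\ \text{ if }v_i\ge v_j,\qquad\nabla^2\Phi[e_i-e_j,e_i-e_j]\le-c_1 .$$

Put $\bar\Phi=\sum_iv_i\Phi_i$. For $\delta\perp q$,

$$(\operatorname{grad}\bar f)_i=2q_i(\Phi_i-\bar\Phi),\qquad\operatorname{Hess}\bar f[\delta,\delta]=2\sum_i\delta_i^2(\Phi_i-\bar\Phi)+4\nabla^2\Phi[q\odot\delta,q\odot\delta].$$

At $\pm e_i$, the gradient vanishes and the Hessian is at least $2c_1$. The first three derivatives of $\bar f$ have operator norm $O(1)$ on $\|q\|\le2$. So the Hessian is at least $c_1$ on caps of a constant radius $r\le1/20$.

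Now take $q$ outside these caps, and order the coordinates so that $v_1\ge v_2\ge\cdots$. Then $\Phi_1\le\Phi_2\le\cdots$. Also $1-v_1\ge r^2/2$, and hence $v_2\ge r^2/(2n)$. Put $w=v_1(\Phi_2-\Phi_1)$. The first coordinate of the gradient gives

$$\|\operatorname{grad}\bar f\|\ge2(1-v_1)w\ge r^2w .$$

Take $\delta=(q_2e_1-q_1e_2)/\sqrt{v_1+v_2}$. Since $\Phi_1\le\bar\Phi$ and $\Phi_2-\bar\Phi\le w$,

$$\operatorname{Hess}\bar f[\delta,\delta]\le2w-\frac{4c_1v_1v_2}{v_1+v_2}\le2w-2c_1v_2 .$$

If $w\ge c_1v_2/2$, the gradient is at least $c/n$. Otherwise the curvature is at most $-c/n$. So $\bar f$ is benign.

In setting (O), Lemma II.3 shows that the Euclidean gradient and Hessian of $q\mapsto f(Oq)$ are within $C\sqrt{n/p}$ of those of $\bar f$ on $\|q\|\le2$. In setting (C), the objective is further composed with $\Sigma^{-1/2}=I+O(\sqrt{n/p})$. Since $\bar f$ has three bounded derivatives, the same estimate holds on the sphere. In both settings it passes to the Riemannian derivatives.

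For $p\ge Cn^3$, these errors are at most half of the margins above. On each cap, the objective is strongly geodesically convex, and its gradient at the center is $O(\sqrt{n/p})$. It therefore has exactly one critical point there, within $O(\sqrt{n/p})$ of the center and hence of the target. ∎

## VI. Proofs of Technical Results for Section III

### A. Proof of Lemma III.2

All constants in this proof are absolute. For a unit $q$, put $t=\mathcal A(q,q)$ and $P(q)=\|t\|^2$. Define a symmetric matrix $M$ by $\delta^*M\delta'=\langle t,\mathcal A(\delta,\delta')\rangle$. For unit $\delta\perp q$,

$$\operatorname{grad}P=4(Mq-Pq),\qquad\operatorname{Hess}P[\delta,\delta]=4\delta^*M\delta+8\|\mathcal A(q,\delta)\|^2-4P .$$

Let $v=q\odot q$, $\nu=\|v\|^2\ge1/d$ and $w=H^*t$. The hypotheses give

$$P=(1+O(\varepsilon_0))\nu,\qquad\|w-v\|\le C\varepsilon_0\sqrt\nu,\qquad\|M-\operatorname{diag}(w)\|\le\varepsilon_0d^{-1/2}\|t\|\le C\varepsilon_0\nu .$$

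At $q=\pm e_i$, these formulas give $\|\operatorname{grad}P\|\le C\varepsilon_0d^{-1/2}$ and $\operatorname{Hess}(-P)\succeq4-C\varepsilon_0$. The derivatives of $P$ are bounded on the unit ball. So $\operatorname{Hess}(-P)\succeq2$ on caps of an absolute radius $r\le1/20$. For small $\varepsilon_0$, each cap contains exactly one critical point, within $Cd^{-1/2}$ of its center.

Now suppose that $\|\operatorname{grad}P(q)\|\le\varepsilon_0\nu$. Then

$$\sum_iv_i(w_i-\nu)^2\le C\varepsilon_0^2\nu^2 .$$

Call $i$ *regular* if $|w_i-\nu|\le\nu/10$ and $|v_i-w_i|\le\nu/10$. By the last display, the indices that violate the first condition have total mass $\sum v_i\le C\varepsilon_0^2$. An index that violates only the second satisfies

$$v_i\le1.1\nu+|v_i-w_i|\le120(v_i-w_i)^2/\nu .$$

So these indices also have total mass at most $C\varepsilon_0^2$. The regular indices therefore carry mass at least $1-C\varepsilon_0^2$.

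If there is only one regular index, then $q$ lies in a cap, provided $\varepsilon_0$ is small. Otherwise, choose a unit $\delta\perp q$ supported on two regular indices. Then $\delta^*M\delta\ge(0.9-C\varepsilon_0)\nu$ and $\|\mathcal A(q,\delta)\|^2\ge(0.8-C\varepsilon_0)\nu$. Hence $\operatorname{Hess}P[\delta,\delta]\ge5\nu$.

Outside the caps, $-P$ thus has gradient norm at least $\varepsilon_0/d$, or a Hessian eigenvalue at most $-5/d$. ∎

### B. Proof of Lemma III.3

Lemma II.3 gives $\eta:=\|B-I\|\le C\sqrt{n/p}$ w.h.p. Condition on group $0$. Let $\mathcal D$ be the orthogonal projection onto diagonal matrices. For symmetric $M$, a direct calculation gives

$$\mathbb E\big[\langle xx^*-I,M\rangle(xx^*-I)\big]=2M+\kappa\mathcal DM .$$

Since $Z=B(xx^*-I)B+(B^2-I)$, both $\mathcal C_1$ and $\mathcal C_2$ have mean

$$\mathcal C(M)=B\big[2BMB+\kappa\mathcal D(BMB)\big]B-2M+\langle B^2-I,M\rangle(B^2-I).$$

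For $\|M\|_F\le1$, it follows that

$$\|(\mathcal C-\kappa\mathcal D)M\|_F\le C(\eta+n\eta^2),\qquad\|(\mathcal C-\kappa\mathcal D)M\|\le C(\eta+\sqrt n\,\eta^2).\tag{VI.1}$$

For such $M$, the Hanson–Wright inequality and $\sqrt n\,\eta=O(1)$ show that $\langle Z,M\rangle$ has sub-exponential norm $O(1)$.

*The projection.* Except with probability $p^{-30}$, we have $\|Z\|_F\le C(n+\log p)$. Truncating at this level changes no sample w.h.p., and changes the mean operator by $O(p^{-15})$. The matrix Bernstein inequality gives, w.h.p.,

$$\|\mathcal C_1-\mathcal C\|\le C(\sqrt\lambda+\lambda),\qquad\lambda=(n+\log p)^2\log n/p .$$

Together with (VI.1), this makes $\|\mathcal C_1-\kappa\mathcal D\|$ smaller than any prescribed constant, once $p/(n^2\log n)$ is large enough. The projection $\mathcal D$ has rank $n$. By the Davis–Kahan theorem, $\|\mathcal P-\mathcal D\|\le\varepsilon_0/2$, and hence $\|H^*H-I\|\le\varepsilon_0/2$.

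*The bilinear error.* Condition also on group $1$. By self-adjointness,

$$\|\mathcal A(q,q')-H(q\odot q')\|=\kappa^{-1}\sup_M\big|q^*[(\mathcal C_2-\kappa\mathcal D)M]q'\big|,$$

where $M$ ranges over the unit sphere of the now fixed $n$-dimensional space $\operatorname{range}\mathcal P$.

Each of the $n$ coordinates of $\mathcal PZ$ is sub-exponential. So $\|\mathcal PZ\|_F\le R:=C\sqrt n\log p$, except with probability $p^{-30}$. For fixed $M,q,q'$, put

$$W=\langle Z,M\rangle\,(q^*Zq')\,1_{\|\mathcal PZ\|_F\le R}.$$

Again, the truncation changes no sample w.h.p., and changes the mean by $O(p^{-15})$. For integers $r\ge2$,

$$\mathbb E|W|^r\le R^{r-2}\big(\mathbb E\langle Z,M\rangle^4\big)^{1/2}\big(\mathbb E|q^*Zq'|^{2r}\big)^{1/2}\le C\,r!\,(CR)^{r-2}.$$

The variable $W$ is trilinear in $(M,q,q')$. So it suffices to control its sample mean on $1/6$-nets of three unit spheres in dimension $n$, which involves $e^{O(n)}$ triples. Bernstein's inequality and (VI.1) give, w.h.p.,

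$$\sup_{q,q'}\|\mathcal A(q,q')-H(q\odot q')\|\le C\Big(\sqrt{\frac np}+\frac{n^{3/2}\log p}p\Big).$$

This is at most $\tfrac12\varepsilon_0n^{-1/2}$ when $p/(n^2\log n)$ is large enough. ∎

## Appendix: Technical Tools

We use the following standard facts; see [21]–[23].

- **Bernstein's inequality.** If $W_k$ are i.i.d. with $\mathbb E|W_k|^r\le r!\,v\,b^{r-2}$ for all integers $r\ge2$, then $|\sum_{k\le p}(W_k-\mathbb EW_k)|\le C(\sqrt{pvt}+bt)$ with probability at least $1-2e^{-t}$.
- **Matrix Bernstein inequality.** Let $Z_k\in\mathbb R^d$ be i.i.d., with $\|Z_k\|\le b$ and $\|\mathbb EZ_kZ_k^*\|\le v$. Put $\lambda=b^2(t+\log d)/p$. Then $\|p^{-1}\sum_kZ_kZ_k^*-\mathbb EZ_1Z_1^*\|\le C(\sqrt{v\lambda}+\lambda)$ with probability at least $1-2e^{-t}$.
- **Sudakov–Fernique inequality** [21, Theorem 2.2.3]. If two finite Gaussian families satisfy $\mathbb EW_\iota=\mathbb EW'_\iota$ and $\operatorname{Var}(W_\iota-W_{\iota'})\le\operatorname{Var}(W'_\iota-W'_{\iota'})$ for all indices, then $\mathbb E\max_\iota W_\iota\le\mathbb E\max_\iota W'_\iota$. The means need not be zero.
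- **Gaussian concentration.** A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$.
- **Hanson–Wright inequality.** If $x$ has independent centered entries of sub-Gaussian norm at most $K$, then $x^*Mx-\mathbb Ex^*Mx$ has sub-exponential norm at most $CK^2\|M\|_F$.
- **Davis–Kahan theorem.** Let $\mathcal D$ be an orthogonal projection of rank $n$. Let $\mathcal C$ be self-adjoint with $\|\mathcal C-\kappa\mathcal D\|\le\delta\le\kappa/4$. Then the projection onto the $n$ leading eigenvectors of $\mathcal C$ is within $C\delta/\kappa$ of $\mathcal D$.

**Lemma A.1 (Uniform deviations).** *Let $p\ge n\log^4n$, and let $T$ be a subset of a ball of radius $3$ in $\mathbb R^{3n}$. Suppose that, for all $t,t'\in T$ and all integers $r\ge2$,*

$$\mathbb E|w_t(x)|^r\le r!K^r,\qquad\mathbb E|w_t(x)-w_{t'}(x)|^r\le r!K^r\|t-t'\|^2,$$

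*and that $|w_t(x)-w_{t'}(x)|\le K(1+\|x\|)^3\|t-t'\|$. Then w.h.p.*

$$\sup_{t\in T}\Big|\sum_{k=1}^p\big(w_t(x_k)-\mathbb Ew_t(x)\big)\Big|\le CK\sqrt{np}.$$

*Proof.* For $0\le j\le J=\lceil30\log_2p\rceil$, take a $2^{-j}$-net of $T$ with at most $e^{Cn(j+1)}$ points. Link each point to a nearest point of the preceding net. By Bernstein's inequality and a union bound, with probability $1-O(e^{-n})$ every link at level $j$ changes the centered sum by at most

$$CK\big(2^{-j}\sqrt{pn(j+1)}+n(j+1)\big).$$

The same bound holds for the values at level zero. The total is at most $CK(\sqrt{np}+n\log^2p)\le C'K\sqrt{np}$. By the pointwise Lipschitz bound, the error of passing from the last net to $T$ has mean at most $CKp^{-29}n^{3/2}$. Markov's inequality shows that it is at most $K$ w.h.p. ∎

## References

[1] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere I: Overview and the geometric picture," *IEEE Trans. Inf. Theory*, 2017.

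[2] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere II: Recovery by Riemannian trust-region method," *IEEE Trans. Inf. Theory*, 2017; arXiv:1511.04777.

[3] D. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," *COLT*, 2012.

[4] Y. Bai, Q. Jiang, and J. Sun, "Subgradient descent learns orthogonal dictionaries," *ICLR*, 2019.

[5] D. Gilboa, S. Buchanan, and J. Wright, "Efficient dictionary learning with gradient descent," *ICML*, 2019.

[6] Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma, "Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group," *J. Mach. Learn. Res.*, 2020.

[7] Q. Qu, Y. Zhai, X. Li, Y. Zhang, and Z. Zhu, "Geometric analysis of nonconvex optimization landscapes for overcomplete learning," *ICLR*, 2020.

[8] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Ann. Statist.*, 2018.

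[9] A. Hyvärinen, "Fast and robust fixed-point algorithms for independent component analysis," *IEEE Trans. Neural Netw.*, 1999.

[10] F. Ricci, L. Bardone, and S. Goldt, "Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions," *ICML*, 2025.

[11] G. Ben Arous, S. Mei, A. Montanari, and M. Nica, "The landscape of the spiked tensor model," *Comm. Pure Appl. Math.*, 2019.

[12] G. Ben Arous, R. Gheissari, and A. Jagannath, "Algorithmic thresholds for tensor PCA," *Ann. Probab.*, 2020.

[13] A. Maillard, T. Bonnaire, and G. Biroli, "Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval," arXiv:2602.17779, 2026.

[14] P. Wang, M. Díaz, and L. Jiang, "Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization," arXiv:2611.01384, 2026.

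[15] M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond*. World Scientific, 1987.

[16] V. Chernozhukov, D. Chetverikov, and K. Kato, "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probab. Theory Relat. Fields*, 2015.

[17] A. Auddy and M. Yuan, "Large-dimensional independent component analysis: Statistical optimality and computational tractability," *Ann. Statist.*, 2025.

[18] J.-F. Cardoso and A. Souloumiac, "Blind beamforming for non-Gaussian signals," *IEE Proc. F*, 1993.

[19] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," *COLT*, 2017.

[20] J. Kileel, T. Klock, and J. M. Pereira, "Landscape analysis of an improved power method for tensor decomposition," *NeurIPS*, 2021.

[21] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

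[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
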